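# Outlier Mining by Sorting: $d+1$ Space-Filling Curves or Two Data-Dependent Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight of a point is the sum of the distances to its $k$ nearest neighbors, and the top outliers of a data set are its points of largest weight. The *HilOut* algorithm of Angiulli and Pizzuti estimates weights by sorting $d$-dimensional data along $d+1$ shifted Hilbert curves and inspecting a window of positions around each point. We determine how many sorts this scheme needs.

If the orders come from continuous space-filling curves fixed in advance and $d\ge2$, the answer is exactly $d+1$: with $d$ curves the error is unbounded. If the orders may depend on the data, two suffice in every dimension. Every finite metric space has two linear orders whose windows give the weight of every point, for every $k$ at once, within a factor 256. One order is not enough. With windows of $\mathcal O(k)$ positions it can be forced to lose a factor $\Omega(\log N/\log\log N)$ on $N$ points of the plane, repetitions allowed.

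For Euclidean data of spread at most $\Phi$ and any fixed $c\ge1$, a randomized algorithm builds two orders with factor $\mathcal O(c)$ in time $dN^{1+1/c^2+o(1)}\operatorname{polylog}\Phi$. Afterwards an $\mathcal O(c)$-approximation of the top $n$ outliers is obtained for any $k$ and $n$ in time $\mathcal O(N\log(2\Phi))$.

## 1 Introduction

Distance-based outlier mining ranks the points of a data set by how far they are from their neighbors. Computing the ranking directly takes quadratic time, and spatial indexes do not help in high dimension. Angiulli and Pizzuti [4] proposed to replace the search for neighbors by sorting. The data are arranged on a line, and the neighbors of a point are sought among the positions around it. An order separates some close points, so they use $d+1$ orders, given by shifted Hilbert curves. They prove an approximation factor $\mathcal O(kd^{1+1/t})$ under the $L_t$ metric.

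Both the number of sorts and the factor grow with the dimension. Yet in the experiments of [4] far fewer than $d+1$ sorts were always enough. This raises the question studied here: *how many linear orders does it take to preserve the weights of a data set?* The answer depends on whether the orders are chosen before or after the data are seen.

1. **Curves fixed in advance: exactly $d+1$** (Theorem 4). For $d\ge2$, any $d$ continuous space-filling curves overestimate some weight by an arbitrarily large factor, already for $k=1$ and for windows of any fixed width. So no choice of shifts, rotations or curves can save even one of the sorts of *HilOut* in the worst case.

2. **Data-dependent orders: two suffice** (Theorem 1). Every finite metric space has two orders such that, for every point $p$ and every $k$, one of them contains a run of $k+1$ consecutive points that includes $p$ and stays within 256 times the distance from $p$ to its $k$-th neighbor. Neither the number of orders nor the factor depends on the dimension, on $N$ or on $k$.

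3. **One order does not suffice** (Theorem 3). For windows of $\mathcal O(k)$ positions, a single order can be forced to lose $\Omega(\log N/\log\log N)$, even in the plane (with repeated points).

4. **The two orders can be found quickly** (Theorem 2 and Corollary 2). With a larger constant, a randomized algorithm builds them in near-linear time for a graph metric, up to factors polylogarithmic in the spread. For Euclidean data it takes time $dN^{1+1/c^2+o(1)}\operatorname{polylog}\Phi$ and achieves the factor $\mathcal O(c)$.

The second result may be unexpected, since two orders cannot preserve all pairwise distances. An outlier score does not need that. It needs, for each point, some set of companions that is as large as its true neighborhood and about as close.

The number of companions must be met exactly. In a group of $k+1$ coincident points all weights are zero, whereas a group of $k$ coincident points may consist of the top outliers. Approximate neighborhood counts therefore give no multiplicative guarantee by themselves. Our construction has no slack in the count.

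Section 2 discusses earlier work. Section 3 gives the definitions and reduces the problem to building two hierarchies of partitions. Section 4 presents the algorithm, its analysis and its fast version. Section 5 proves the lower bounds.

## 2 Related Work

*Distance-based outliers* were introduced by Knorr and Ng [18]. Ramaswamy, Rastogi and Shim [20] ranked points by the distance to the $k$-th neighbor, and Angiulli and Pizzuti [4] by the weight. Our upper bounds hold for both scores. Pruned nested loops [6] are often fast in practice but remain quadratic in the worst case.

*Shifted curves* come from Chan's lemma [8], on which the analysis in [4] rests. They were developed into locality-sensitive orderings by Chan, Har-Peled and Jones [9] and, for high dimension, by Filtser [16]. These families serve every pair of points, and their size grows with the dimension.

*Tree covers* also serve every pair, using trees in place of orders [5]. Two trees must distort some general metrics polynomially [11]. Bikeev, Kupavskii and Turevskii [7] brought covering dimension into the Euclidean problem. Chervonenkis and Kupavskii [12], as well as [22], recently showed that exactly $d$ trees are needed for bounded stretch in $\mathbb R^d$, and [12] bounds the covering dimension of any finite-dimensional compact metric space by the size of its bounded-stretch covers. Theorem 4 uses the same invariant. It shows that curves need one more member than trees.

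*Clustering with a minimum size* [1] is the closest earlier work to Theorem 1. For a single value of $k$, one partition can give each point a cluster of the required size and of radius proportional to its $k$-th neighbor distance; see Epasto, Mahdian, Mirrokni and Zhong [14], and the related density nets of [10]. The difficulty here is to serve all $k$ with the same orders, which Theorem 3 shows to be impossible with one.

*Greedy selection of heavy balls*, our first step, is a classical device in the theory of majorizing measures [21]. Ultrametric skeletons [19] also compare a metric with a hierarchy through the masses of balls, but they pass to a subset and change the measure. We keep every point and every count, at the price of a second hierarchy.

The fast version uses Cohen's estimates of ball sizes [13], the randomized construction of nets in graphs of Eppstein, Har-Peled and Sidiropoulos [15], and the spanners that Har-Peled, Indyk and Sidiropoulos [17] derive from locality-sensitive hashing [2]. See [3] for recent spanner constructions.

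## 3 Definitions

### 3.1 Weights and outliers

A *data set* $\mathbf{DB}$ consists of $N$ points of a metric space with distance $\rho$. Points may be repeated, but we assume that they do not all coincide. Let $\delta$ be the smallest nonzero distance. The *spread* is $\Phi=\operatorname{diam}(\mathbf{DB})/\delta$.

Let $B(p,r)$ be the set of data points at distance at most $r$ from $p$, including $p$, and let $b(p,r)=|B(p,r)|$. For $1\le i<N$, let $D^i(p)$ be the distance from $p$ to its $i$-th nearest other point. Thus $D^i(p)\le r$ if and only if $b(p,r)\ge i+1$.

**Definition 1 (from [4]).** The *weight* of $p$ is $\omega_k(p)=\sum_{i=1}^kD^i(p)$. A set of $n$ points is an *$\alpha$-approximation of the top $n$ outliers* if, for every $i\le n$, its $i$-th largest weight is at least $1/\alpha$ times the $i$-th largest weight in $\mathbf{DB}$.

### 3.2 Orders and space-filling curves

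**Definition 2.** Fix a family of linear orders on $\mathbf{DB}$ and an integer *width* $W\ge1$. The *$k$-window* of $p$ is the set of other points that lie at most $Wk$ positions from $p$ in at least one of the orders. Let $\hat\omega_k(p)$ be the sum of the $k$ smallest distances from $p$ to its $k$-window. The *distortion* of the family is the least $\alpha$ such that
$$\hat\omega_k(p)\le\alpha\,\omega_k(p)\qquad\text{for all }p\text{ and all }1\le k<N .$$

We always have $\hat\omega_k(p)\ge\omega_k(p)$. Our upper bounds use $W=1$, and our lower bounds hold for every fixed $W$.

**Definition 3.** A *space-filling curve* for $Q=[0,1]^d$ is a continuous map $\gamma:[0,1]\to\mathbb R^d$ together with a map $\tau:Q\to[0,1]$ such that $\gamma(\tau(x))=x$ for all $x\in Q$. It orders a data set in $Q$ by the values of $\tau$.

Nothing is assumed about how $\tau$ chooses among several preimages. The definition covers the Hilbert and Peano curves, the Z-order (through Lebesgue's curve), and their shifted and rotated copies.

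### 3.3 Further definitions and properties

A *hierarchy* is a sequence $P_0,\dots,P_J$ of partitions of $\mathbf{DB}$, each coarsening the previous one. The parts are called *cells*, and $P(p)$ denotes the cell of $P$ containing $p$. A depth-first traversal *flattens* a hierarchy into an order in which every cell is a run of consecutive points.

**Definition 4.** Let $\lambda>1$ and $r_j=\delta\lambda^{j-1}$. Let $J$ be the first index $j\ge1$ with $r_j\ge\operatorname{diam}(\mathbf{DB})$. For two hierarchies $P^1,P^2$ put
$$n_j(p)=\max\{|P^1_j(p)|,\ |P^2_j(p)|\}.$$
The pair is *$\lambda$-faithful* if both start with the classes of coincident points and, for $1\le j\le J$:

- (a) every cell of $P^1_j$ and of $P^2_j$ has diameter at most $\lambda r_j$;
- (b) $n_j(p)\ge b(p,r_j)$ for every $p$.

For such a pair put $\Delta_0=0$ and $\Delta_j=\lambda r_j$ for $j\ge1$, and define
$$ub_k(p)=\sum_{j=1}^{J}(\Delta_j-\Delta_{j-1})\max\{0,\ k+1-n_{j-1}(p)\}.\tag{1}$$

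**Lemma 1.** *Flatten a $\lambda$-faithful pair into two orders. Then:*

1. *For all $p$ and $i$, one of the orders has a run of $i+1$ consecutive points that contains $p$ and has diameter at most $\lambda^2D^i(p)$.*
2. *With $W=1$, we have $\omega_k(p)\le\hat\omega_k(p)\le ub_k(p)\le\lambda^2\omega_k(p)$ for all $p$ and $k$.*
3. *For all $k$ and $n$, the $n$ points with the largest $ub_k$ are a $\lambda^2$-approximation of the top $n$ outliers.*

**Proof.** Let $j(i)$ be the least $j$ with $n_j(p)\ge i+1$. If $D^i(p)=0$, then $j(i)=0$. Otherwise take the least $j\ge1$ with $r_j\ge D^i(p)$. Since $D^i(p)\ge\delta$, we have $r_j\le\lambda D^i(p)$, and (b) gives $j(i)\le j$. In both cases $\Delta_{j(i)}\le\lambda^2D^i(p)$.

One of the two cells of $p$ at level $j(i)$ is a run of at least $i+1$ points with diameter at most $\Delta_{j(i)}$. A sub-run of $i+1$ points containing $p$ proves the first claim.

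For $i\le k$, the other points of this sub-run lie in the $k$-window of $p$. Hence $\hat\omega_k(p)\le\sum_{i\le k}\Delta_{j(i)}\le\lambda^2\omega_k(p)$. The middle sum equals (1), because $j(i)\ge j$ exactly when $i\ge n_{j-1}(p)$.

Finally, let $w_i$ be the $i$-th largest weight in $\mathbf{DB}$. The $i$ points with the largest $ub_k$ all have $ub_k\ge w_i$, so their weights are at least $w_i/\lambda^2$. $\square$

## 4 Algorithm

The algorithm *TwoSort* builds a 16-faithful pair one level at a time. At a scale $r$ it chooses well separated centers, preferring dense points. The first partition gathers all points around the centers. This gives a large enough cell to every point except possibly those very near a center. The second partition serves exactly those points.

```
Algorithm TwoSort(DB)
begin
    P1, P2 := the classes of coincident points;
    for j := 1 to J do begin
        r := δ · 16^(j-1);  u := r;
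        C  := Centers(r, u);
        P1 := Gather(P1, C);
        P2 := Enclose(P2, C);
        record P1 and P2 as level j;
    end;
    return the two hierarchies and their flattenings;
end.
```

The parameter $u$ is an upper bound on the diameters of the current cells.

**Centers.** Put $s=4r+3u$. Scan the points by non-increasing $b(\cdot,r)$, and accept a point as a center if its distance from every earlier center exceeds $s$. Each point $q$ then has a center $c(q)$, possibly itself, with
$$\rho(q,c(q))\le s,\qquad b(c(q),r)\ge b(q,r).\tag{2}$$

**Gather.** A cell of $P^1$ that meets $B(c,r)$ for some center $c$ is called *inner* and is assigned to $c$. Any other cell is called *outer*. It is assigned to $c(q)$, where $q$ is a point of the cell maximizing $b(q,r)$. Cells assigned to the same center are merged.

**Enclose.** For each center $c$, all cells of $P^2$ that meet $B(c,2r+u)$ are merged. The other cells are left unchanged.

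### 4.1 Complexity analysis

There are $J=\mathcal O(\log(2\Phi))$ levels, and each takes $\mathcal O(N^2)$ distance computations and other operations. Section 4.3 removes the quadratic cost.

Each hierarchy is stored as a tree with $\mathcal O(N)$ nodes, where a node records the size of a cell and the level at which it was formed. Given $k$, formula (1) is evaluated by walking from $p$ to the two roots, in time $\mathcal O(J)$ and with no access to the data. After a linear-time selection, a query $(k,n)$ is therefore answered in time $\mathcal O(NJ)$, whatever the value of $k$.

An exact answer is obtained by a second phase, as in [4]. Compute true weights in order of decreasing $ub_k$, and stop when the $n$-th best weight found is at least the next upper bound. Let $w_n$ be the $n$-th largest weight. A point with $ub_k<w_n$ is never examined, since all the top $n$ outliers precede it. So only points of weight at least $w_n/\lambda^2$ are compared with the whole data set.

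### 4.2 Approximation error

**Lemma 2.** *Suppose that all cells of $P^1$ and $P^2$ have diameter at most $u$. Then Gather and Enclose are well defined, and the new cells have diameter at most $8r+8u$. Every point $p$ lies in a new cell of at least $b(p,r)$ points in one of the two partitions.*

**Proof.** Distinct centers are more than $s$ apart. A cell meeting $B(c,r)$ and $B(c',r)$ would give $\rho(c,c')\le2r+u\le s$. A cell meeting $B(c,2r+u)$ and $B(c',2r+u)$ would give $\rho(c,c')\le4r+3u=s$. So in each procedure a cell meets the ball of at most one center.

A cell produced by *Gather* lies within $s+u=4r+4u$ of its center. A cell produced by *Enclose* lies within $2r+2u$ of its center. This bounds the diameters.

Suppose that $p$ lies in an outer cell, assigned to $c=c(q)$. The new cell of $p$ in $P^1$ contains all inner cells of $c$, hence all of $B(c,r)$. By (2) and the choice of $q$, its size is at least $b(c,r)\ge b(q,r)\ge b(p,r)$.

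Suppose instead that $p$ lies in an inner cell of $c$. Then $\rho(p,c)\le r+u$, so $B(p,r)\subseteq B(c,2r+u)$. The latter ball lies in a single new cell of $P^2$, which therefore contains $p$ and has at least $b(p,r)$ points. $\square$

**Theorem 1.** *Every data set in a metric space has a 16-faithful pair of hierarchies. In particular, it has two linear orders of distortion at most 256 with $W=1$, and these satisfy all conclusions of Lemma 1.*

**Proof.** Cells of level 0 have diameter 0. If the cells of level $j-1$ have diameter at most $r_j$, then Lemma 2 with $r=u=r_j$ gives property (b) at level $j$. It also gives diameters at most $16r_j=r_{j+1}$, which is (a) and continues the induction. $\square$

A few more orders reduce the constant.

**Corollary 1.** *For $0<\varepsilon\le1/2$, every data set has $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ orders of distortion at most $8(1+\varepsilon)^2$ with $W=1$.*

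**Proof.** Use the ratio $K=8+8/\varepsilon$ between consecutive scales and put $u=\varepsilon r$. The induction goes through because $8r+8u=\varepsilon Kr$. Run the algorithm from each initial scale $\delta(1+\varepsilon)^h$, where $0\le h\le\log_{1+\varepsilon}K$. For every nonzero $D^i(p)$, some run has a scale $r$ with $D^i(p)\le r\le(1+\varepsilon)D^i(p)$. At that scale $p$ has a cell of at least $i+1$ points and diameter at most $8(1+\varepsilon)r$. Conclude as in Lemma 1. $\square$

A factor below 2 requires at least $(N-1)/(2W)$ orders. Indeed, in a star with unit edges, every leaf would need the center in its 1-window.

### 4.3 Near-linear algorithm

The costly step of *TwoSort* is the exact computation of ball sizes. We now show that estimates suffice, although property (b) must still hold exactly. If the ball of a point grows noticeably with the radius, the growth absorbs the estimation error. The remaining points form small, well separated groups, which the second partition can enclose.

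Let $\rho$ be the shortest-path distance in a connected undirected graph on $\mathbf{DB}$ with $M$ edges of nonnegative length. We use the following result of Cohen [13]. Given a radius $r$ and $\eta>0$, all the numbers $b(p,r)$ can be estimated with relative error at most $1\%$, with probability at least $1-\eta$, in expected time $M\operatorname{polylog}(N/\eta)$.

Fix a scale $r$, and suppose that the current cells have diameter at most $r$. After rescaling the estimates and rounding them up to powers of $1.05$, we have numbers $e(p)$ and $e'(p)$, taking $\mathcal O(\log N)$ distinct values, with
$$b(p,6r)\le e(p)\le1.1\,b(p,6r),\qquad b(p,r)\le e'(p)\le1.1\,b(p,r).$$
Call $p$ *flat* if $e(p)<1.5\,e'(p)$. A flat point satisfies $b(p,6r)<2b(p,r)$. The three procedures are modified as follows.

**Centers.** Use the separation $s=22r$, and scan by non-increasing $e(\cdot)$, breaking ties at random. Each $q$ has a center $c(q)$ within $22r$ such that $e(c(q))\ge e(q)$.

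**Gather.** A cell of $P^1$ is inner if it meets $B(c,6r)$ for a center $c$, and it is then assigned to $c$. An outer cell is assigned to $c(q)$, where $q$ maximizes $e(q)$ in the cell. Cells assigned to the same center are merged.

**Enclose.** Let $Y$ consist of the flat points and the points of inner cells. Let $V$ be the set of points within distance $r$ of $Y$. For each edge of length at most $r$ with both ends in $V$, merge the cells of $P^2$ containing its ends.

**Lemma 3.** *In a sequence of flat points with consecutive distances at most $3r$, any two points are within distance $2r$.*

**Proof.** First let $p,q$ be flat, with $\rho(p,q)\le5r$ and, without loss of generality, $b(q,r)\ge b(p,r)$. Both $B(p,r)$ and $B(q,r)$ lie in $B(p,6r)$, which has fewer than $2b(p,r)$ points. So the two balls meet, and $\rho(p,q)\le2r$.

Now start from any member $p$ of the sequence. If a later member is within $2r$ of $p$, the next one is within $5r$, and hence within $2r$. The claim follows by induction. $\square$

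**Lemma 4.** *After the modified step, all cells have diameter at most $46r$. Every point $p$ lies in a cell of at least $b(p,r)$ points in one of the two partitions.*

**Proof.** A cell cannot be inner for two centers, since these would be within $13r$ of each other.

*Sizes.* If $p\in Y$, a shortest path from $p$ to any point of $B(p,r)$ stays in $V$ and uses edges of length at most $r$. So $B(p,r)$ lies in one new cell of $P^2$.

If $p\notin Y$, then $p$ is not flat and lies in an outer cell. That cell is assigned to a center $c$ with $e(c)\ge e(p)$. The new cell of $p$ in $P^1$ contains $B(c,6r)$, and
$$b(c,6r)\ge\frac{e(c)}{1.1}\ge\frac{1.5\,e'(p)}{1.1}\ge b(p,r).$$

*Diameters.* A new cell of $P^1$ lies within $23r$ of its center.

Let $v,w$ lie in the same new cell of $P^2$ but in different old cells. The ends of the merging edges that connect these cells form a sequence in $V$ with consecutive distances at most $r$. Its first and last points are within $r$ of $v$ and $w$ respectively. Replace each point by a point of $Y$ within distance $r$. This gives a sequence $y_1,\dots,y_l$ in $Y$ with steps at most $3r$, where $\rho(v,y_1)\le2r$ and $\rho(y_l,w)\le2r$.

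If all the $y_i$ are flat, Lemma 3 gives $\rho(y_1,y_l)\le2r$. Otherwise, each non-flat member belongs to an inner cell and is within $7r$ of a center. By Lemma 3, two successive non-flat members are within $3r+2r+3r=8r$ of each other. Their centers are then within $22r$, so they coincide. Thus all non-flat members are within $7r$ of a single center.

Every flat member is within $5r$ of a non-flat one, again by Lemma 3. So the whole sequence lies within $12r$ of that center, and $\rho(v,w)\le28r$. $\square$

**Theorem 2.** *For the metric of a connected undirected graph with $N$ vertices, $M$ edges and spread $\Phi$, a randomized algorithm outputs a 46-faithful pair with probability at least $1-1/N$, in expected time $M\operatorname{polylog}(N\Phi)$.*

**Proof.** Level 0 consists of the components formed by the edges of length zero. Apply Lemma 4 at the scales $r_j=\delta\,46^{j-1}$, with failure probability $\eta=1/(2NJ)$ for each of the $2J$ estimations. The induction of Theorem 1 shows that the result is 46-faithful. It remains to bound the cost of a level.

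For *Centers* we follow [15]. Each vertex keeps a label equal to its distance from the nearest center, or $\infty$ if that distance exceeds $s$. A scanned vertex with label $\infty$ becomes a center. It then runs Dijkstra's algorithm up to distance $s$, expanding only the vertices whose labels decrease. When the label of $q$ first becomes finite, we record $c(q)$.

Fix a vertex $v$ and a value of $e$. Let $S$ be the set of vertices with this value and label $\infty$ whose acceptance would decrease the label of $v$. Ties are broken at random, so a center that decreases this label is uniformly distributed in the current $S$. After it is accepted, only vertices strictly closer to $v$ remain in $S$. Each decrease therefore at least halves $|S|$ in expectation, and the expected number of decreases is $\mathcal O(\log N)$.

There are $\mathcal O(\log N)$ values of $e$, so *Centers* takes expected time $\mathcal O(M\log^3N)$. The final labels identify the inner cells. The set $V$ is found by one multi-source shortest-path computation, and the merges by computing connected components. $\square$

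**Corollary 2.** *Fix $c\ge1$. Let $\mathbf{DB}\subset\mathbb R^d$ carry the Euclidean distance, and suppose that its nonzero distances lie in a known interval whose ends have ratio $\Phi$. In expected time $dN^{1+1/c^2+o(1)}\operatorname{polylog}(2\Phi)$ one can build two orders and an index of $\mathcal O(N)$ words such that, with high probability:*

- *the orders have distortion $\mathcal O(c)$ with $W=1$;*
- *for all $k$ and $n$, the index returns an $\mathcal O(c)$-approximation of the top $n$ outliers in time $\mathcal O(N\log(2\Phi))$.*

**Proof.** We recall the spanner of [17]. For a radius $r$, the hash functions of [2] give a random partition, computable in time $dN^{1+o(1)}$, with two properties:

- points within distance $r$ share a bucket with probability at least $N^{-1/c^2-o(1)}$;
- points at distance more than $2cr$ share a bucket with probability at most $N^{-3}$.

For each power of two $r$ in the relevant range, draw $N^{1/c^2+o(1)}$ such partitions. Join each bucket by a star whose edges have their Euclidean lengths. Also join coincident points by stars.

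Let $r/2<\|p-q\|\le r$. In one partition, with probability at least $N^{-1/c^2-o(1)}-N^{-2}$, the bucket of $p$ contains $q$ and no point farther than $2cr$ from $p$. The graph then has a path from $p$ to $q$ of length at most $4cr+r\le10c\|p-q\|$. With high probability this happens in some partition for every pair.

So the graph distance lies between the Euclidean distance and $10c$ times it, and the same holds for every $D^i(p)$. Apply Theorem 2, Lemma 1 and Section 4.1 to this graph. $\square$

## 5 Lower Bounds

### 5.1 One order is not enough

In the following example, chains of increasingly heavy sites force several distant locations to be close in the order. Each of these locations then needs a large group of its own next to it, and there is no room for all the groups.

**Theorem 3.** *Fix $W\ge1$ and an $L_t$ metric. For infinitely many $N$ there is a data set of $N$ points in the plane, with repetitions, on which every single order has distortion $\Omega(\log N/\log\log N)$.*

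**Proof.** Let $\alpha\ge1$ be an integer, and put
$$q=20W,\qquad \mu=4q,\qquad S=4\alpha+3,\qquad y_i=\Big(1+\frac1{5\alpha}\Big)^i .$$
Let $T$ be the least index with $y_T\ge qS$. The data set has three kinds of sites.

- The *bases* $(jS,0)$, for $j=1,\dots,q$, hold $h=\mu^{T+1}$ points each.
- The *apex* $(0,y_T)$ holds $\mu^T$ points and has level $T$.
- On the segment from each base to the apex, the site at height $y_i$, for $0\le i<T$, holds $\mu^i$ points and has level $i$.

Along each segment, distance is at most twice the difference in height. The sites of level at most $i$ hold fewer than $q\mu^{i+1}/(\mu-1)\le\mu^{i+1}/3$ points in total.

Suppose that some order has distortion at most $\alpha$. Markov's inequality gives the following fact.

> If $p$ has $k$ other points within distance $r>0$, then its $k$-window contains at least $k/2$ points within distance $2\alpha r$.

*The non-base points are close in the order.* Let $p$ have level $i<T$, and take $k=\mu^{i+1}$. The next site on its segment holds $k$ points and is within $r=2y_i/(5\alpha)$. Since $2\alpha r<y_i$, the $k$-window of $p$ contains at least $k/2$ non-base points. Fewer than $k/3$ of them have level at most $i$. So a point of higher level lies within $W\mu^{i+1}$ positions of $p$.

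Repeating this step, every non-base point is within $W(\mu+\dots+\mu^T)\le2W\mu^T$ positions of an apex point. An apex point has weight zero for $k=\mu^T-1$, so any two apex points are within $W\mu^T$ positions. Hence all non-base points lie in an interval of at most $5W\mu^T+1\le Wh$ positions.

*Every base must come close to this interval.* Let $p$ be the point of level 0 on the $j$-th segment, and take $k=h$. The $j$-th base is within distance 2 of $p$, so the $k$-window of $p$ contains at least $h/2$ points within distance $4\alpha$. Every other base is at distance at least $S-2>4\alpha$, and there are fewer than $h/3$ non-base points. So at least $h/6$ points of the $j$-th base lie within $Wh$ positions of $p$.

Taking all $j$ together, an interval of at most $3Wh$ positions contains $qh/6>3Wh$ points. This is a contradiction.

Finally, $\mu^T\le N\le(q+1)\mu^{T+1}$, and $T=\Theta(\alpha\log(2\alpha))$ for fixed $W$. Hence $\alpha=\Theta(\log N/\log\log N)$. $\square$

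### 5.2 Curves fixed in advance

**Theorem 4.** *Let $d\ge2$, and fix an $L_t$ metric on $Q=[0,1]^d$.*

1. *There are $d+1$ space-filling curves whose distortion, with $W=1$, is at most $4(d+2)d^{1/t}$ on every data set in $Q$.*
2. *For any $d$ space-filling curves, any $W$ and any $\alpha$, there is a data set of at most $dW+2$ distinct points of $Q$ containing a point $p$ with $\hat\omega_1(p)>\alpha\,\omega_1(p)$.*

The first part is essentially Chan's argument [8], and we include it for completeness.

**Proof of part 1.** Let $m\in\{d+1,d+2\}$ be odd. Use the Hilbert curve of $[0,2]^d$ with the shifts $(j/m,\dots,j/m)$, for $j=0,\dots,d$. In each order, the points falling in a half-open dyadic cube form a run. Coincident points are always consecutive.

Let $r=D^i(p)>0$, and let $\ell\le4mr$ be the least power of two exceeding $2mr$. If $\ell\le1$, the numbers $j/m$ are distinct multiples of $\ell/m$ modulo $\ell$. So each coordinate of $p$ comes within $r$ of a multiple of $\ell$ under at most one shift. Under some shift, therefore, $B(p,r)$ lies in one dyadic cube of side $\ell$. This cube gives a run of at least $i+1$ points with diameter at most $4md^{1/t}r$. If $\ell>1$, the whole data set is such a run. Conclude as in Lemma 1. $\square$

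For the second part we use covering dimension, with $\dim\emptyset=-1$. We need the following standard facts about separable metric spaces [23].

- $\dim[0,1]^d=d$, and dimension does not increase on passing to a subspace.
- A subset of $\mathbb R$ containing no nondegenerate interval has dimension at most 0.
- $\dim(X\cup Y)\le\dim X+\dim Y+1$ (the addition theorem).
- A countable union of closed sets of dimension at most $n$ has dimension at most $n$ (the sum theorem).

Let the curves be $(\gamma_i,\tau_i)$, for $i=1,\dots,d$, and let $\tau=(\tau_1,\dots,\tau_d):Q\to[0,1]^d$. We first discard the negligible portions of the curves. Call $g\in[0,1]^d$ *essential* if $\tau^{-1}(U)$ is non-meager in $Q$ for every neighborhood $U$ of $g$.

The set $G$ of essential points is compact. Its complement is a countable union of open sets with meager preimages, so $Q_0=\tau^{-1}(G)$ is comeager in $Q$.

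Each $g\in G$ is a limit of points $\tau(x)$. By continuity, $\gamma_i(g_i)$ therefore does not depend on $i$, and we call it $\pi(g)$. The map $\pi:G\to Q$ is continuous. It is also onto, since its image is closed and contains $Q_0$.

Let $T_i$ be the projection of $G$ on the $i$-th coordinate. The definitions give:

> $(\ast)$ If a relatively open set $O\subseteq[0,1]$ meets $T_i$, then $\{x\in Q_0:\tau_i(x)\in O\}$ is non-meager. This set is contained in $\gamma_i(T_i\cap O)$.

In particular, $T_i$ has no isolated points.

**Lemma 5.** *There are $g,g'\in G$ with $\pi(g)=\pi(g')$ such that, for every $i$, some point of $T_i$ lies strictly between $g_i$ and $g'_i$.*

**Proof.** A *gap* of $T_i$ is a bounded component $(a,a')$ of $\mathbb R\setminus T_i$. Call it *idle* if $\gamma_i(a)=\gamma_i(a')$. Removing the idle gaps from $[0,1]$ leaves a perfect set, which is the support of some non-atomic probability measure. Let $\varphi_i$ be the distribution function of this measure. It is continuous and non-decreasing, and it identifies two points of $T_i$ exactly when they are the ends of an idle gap.

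On $T_i$, the map $\gamma_i$ thus factors as $\beta_i\circ\varphi_i$, where $\beta_i$ is continuous on the compact set $\varphi_i(T_i)$. Put $f_i(g)=\varphi_i(g_i)$, so that $\beta_i\circ f_i=\pi$.

Suppose that $\pi(g)=\pi(g')$ and $f_i(g)\ne f_i(g')$. Then a point of $T_i$ lies strictly between $g_i$ and $g'_i$, since otherwise they would bound an idle gap. It therefore suffices to find $g,g'$ over the same point of $Q$ that differ under every $f_i$.

We construct compact sets $A_j,B_j\subseteq G$, for $j=0,\dots,d$, such that
$$f_i(A_j)\cap f_i(B_j)=\emptyset\ \text{ for all }i\le j,\qquad \dim\big(\pi(A_j)\cap\pi(B_j)\big)\ge d-j.\tag{3}$$
For $j=d$ the intersection is nonempty, which proves the lemma. For $j=0$ take $A_0=B_0=G$.

Suppose that (3) holds for some $j<d$. Write $A,B$ for $A_j,B_j$, and write $f,\varphi,\beta,\gamma,T$ for the objects with index $j+1$. Let $K=\pi(A)\cap\pi(B)$. For each ordered pair $I,I'$ of disjoint closed intervals with rational ends, define the compact set
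$$K_{I,I'}=\pi\big(A\cap f^{-1}(I)\big)\cap\pi\big(B\cap f^{-1}(I')\big).$$
Let $Z$ be the set of points of $K$ that lie in none of the $K_{I,I'}$. We claim that $\dim Z\le0$.

For $z\in Z$, every $a\in A$ and $a'\in B$ with $\pi(a)=\pi(a')=z$ satisfy $f(a)=f(a')$. Call this common value $\sigma(z)$.

The function $\sigma$ is continuous on $Z$. Indeed, let $z_n\to z$ in $Z$, and choose $a_n\in A$ with $\pi(a_n)=z_n$. Every accumulation point $a$ of $(a_n)$ lies in $A$ and has $\pi(a)=z$, so $f(a)=\sigma(z)$. By compactness, $\sigma(z_n)=f(a_n)\to\sigma(z)$. Since $\beta(\sigma(z))=z$, the map $\sigma$ is a homeomorphism from $Z$ onto a subset of $\mathbb R$.

Suppose that $\sigma(Z)$ contains a nondegenerate closed interval $H$. Then $\beta$ is injective on $H$, so $\beta(H)$ is an arc. As $d\ge2$, an arc is nowhere dense in $Q$. On the other hand, the open set $O=\varphi^{-1}(\operatorname{int}H)$ meets $T$, and $\gamma(T\cap O)\subseteq\beta(H)$. This contradicts $(\ast)$. So $\sigma(Z)$ contains no nondegenerate interval, and the claim follows.

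By the addition theorem, the union of the sets $K_{I,I'}$ has dimension at least $d-j-1\ge0$. By the sum theorem, one of them has dimension at least $d-j-1$. For this pair $I,I'$, the sets $A_{j+1}=A\cap f^{-1}(I)$ and $B_{j+1}=B\cap f^{-1}(I')$ satisfy (3). $\square$

**Proof of Theorem 4, part 2.** Take $g,g'$ from Lemma 5, and let $z=\pi(g)$. For each $i$, choose a closed interval lying strictly between $g_i$ and $g'_i$ whose interior meets $T_i$. By $(\ast)$, infinitely many points of $Q$ have their $\tau_i$-value in this interval. Let $X_i$ consist of $W$ of them, all different from $z$. Let $X=\bigcup_iX_i$, and let $\kappa>0$ be the distance from $z$ to $X$.

Fix $0<\eta<\kappa$. Since $g$ and $g'$ are essential, there are $p,p'\in Q$ with $\tau(p)$ arbitrarily close to $g$ and $\tau(p')$ arbitrarily close to $g'$. We can therefore choose them so that both are within $\eta$ of $z$ and, for every $i$, all of $X_i$ lies strictly between them in the $i$-th order. In particular $p\ne p'$.

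In the data set $X\cup\{p,p'\}$, the 1-window of $p$ does not contain $p'$. Hence $\hat\omega_1(p)\ge\kappa-\eta$, while $\omega_1(p)\le2\eta$. For small enough $\eta$ the ratio exceeds $\alpha$. $\square$

## 6 Conclusions

We determined the number of sorts needed to estimate outlier weights from windows of $\mathcal O(k)$ positions. Continuous space-filling curves fixed in advance need exactly $d+1$ sorts for bounded distortion when $d\ge2$, so the count used by *HilOut* is optimal. Data-dependent orders need exactly two for constant distortion, in every metric space and for all $k$ at once. With a larger constant, the two orders can be built in near-linear randomized time from a sparse spanner, up to factors polylogarithmic in the spread.

The results are worst-case bounds, and we have not evaluated the algorithms experimentally. The constants 256 and $46^2$ are not optimized. Three questions remain open:

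- What is the best factor achievable with a bounded number of orders? It lies between 2 and 8.
- What is the exact worst-case distortion of a single order?
- Does Theorem 4 extend from continuous curves to arbitrary orders of the cube?
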